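# PROJECTION PURSUIT QUANTILE REGRESSION NEED NOT CONVERGE

Claude

*Autonomous unpublished manuscript*

By a theorem of Jones, repeated least squares fitting of the best single-index model to the current residual recovers any conditional mean, under any design. We show that the corresponding statement for conditional quantiles is false. For every quantile level and every error law with a positive continuous density, we construct a smooth additive model in two covariates, with independent errors and a singular nonatomic design, on which the exact population algorithm fails. Every iterate is far from the true quantile with probability close to 1, and the iterates converge weakly to a wrong function. Under suitable designs with smooth positive densities, the failure lasts for any prescribed number of steps. The construction also covers noiseless $L_p$ fitting for $1<p<\infty$, $p\ne2$. When the response is integrable and has a bounded conditional density, a quadratic penalty on each step restores convergence of the quantile risk under every design.

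## 1. INTRODUCTION

The $\tau$th conditional quantile $Q$ of a response $Y$ given $X\in R^d$ minimizes $\mathrm E\rho_\tau\{Y-f(X)\}$, where $\rho_\tau(v)=|v|+(2\tau-1)v$ (Koenker and Bassett, 1978). Kong and Xia (2012) model $Q$ by a ridge function $g(\theta^\top x)$ and give an iterative method for fitting it. One of their arguments for this model is its power to detect any nonlinear relationship, for which they cite Jones (1987).

Jones's theorem, however, is about least squares. It concerns projection pursuit (Friedman and Stuetzle, 1981), in which one fits the best ridge function, subtracts it, and repeats. For every design and every square integrable response, the sum of the fits converges in $L_2$ to the conditional mean. Huber (1985) had proved weak convergence and conjectured this. If the mean is a finite sum of ridge functions, the $L_2$ error after $k$ steps is at most $k^{-1/6}$ times the sum of their norms (DeVore and Temlyakov, 1996).

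A quantile version would make single-index quantile regression a building block for arbitrary conditional quantiles. We show that none of these three results carries over. They already fail in the model

$$Y=Q(X)+\varepsilon,\qquad Q(x)=g_1(x_1)+g_2(x_2),\tag{1}$$

with $g_1,g_2$ smooth and periodic, and with $\varepsilon$ normal and independent of $X$. At each step the algorithm searches over all directions and all measurable links, and the optimal fit is unique. The error nevertheless stays large forever. This design is singular. For designs with a density, we prove failure over arbitrarily long finite horizons.

The closest positive results for convex losses assume curvature bounded above and below (Bickel, Ritov, and Zakai, 2006), restrict the step size (Zhang and Yu, 2005), or select the step through the gradient (Ganichev and Kalton, 2003). Boosting can fail for nonsmooth objectives (Grubb and Bagnell, 2011), but our population risk is smooth and strictly convex.

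In approximation theory, exact greedy fitting is called the X-greedy algorithm; see Temlyakov (2025). Livshits (2003) made it diverge using a specially constructed smooth Banach space and dictionary. Dilworth et al. (2008) proved weak convergence in a class of spaces that excludes $L_p[0,1]$, $p\ne2$, and Dilworth et al. (2009) record that case as open. Here the loss and the dictionary are both prescribed, and only the law of the data can be chosen.

Our construction borrows the idea that many small projections can move a vector far at little cost, familiar from divergent products of projections (Kopecká and Paszkiewicz, 2017). The design is a variant of the classical Riesz product.

Section 2 describes the algorithm and Section 3 states the results. All proofs are in the Appendix.

## 2. THE ALGORITHM AND RELATED ISSUES

We work at the population level, as Huber and Jones did. For a loss $\rho$, put

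$$L(t)=\mathrm E\{\rho(\varepsilon+t)-\rho(\varepsilon)\},\qquad\psi=L'.$$

In model (1), the excess risk of $f$ is $\mathrm EL\{Q(X)-f(X)\}$. Projection pursuit starts from $f_0=0$ and sets

$$f_k=f_{k-1}+u_k,\qquad u_k\in\arg\min_{u}\mathrm EL\{Q(X)-f_{k-1}(X)-u(X)\},\tag{2}$$

where $u(x)=g(\theta^\top x)$ ranges over all $|\theta|=1$ and all Borel $g$. Earlier terms are not refitted. For $\rho=\rho_\tau$, the best link in direction $\theta$ is the $\tau$th quantile of $Y-f_{k-1}(X)$ given $\theta^\top X$. Each step is thus a population single-index quantile regression of the current residual.

### 2.1. Why the Least Squares Argument Breaks Down

Under least squares, the cost of moving the residual by $u$ is measured by $\|u\|_2^2$ at all times. Jones's proof uses this to compare late steps with early ones.

Under the check loss, the cost depends on $L''$ at the current residual. A small part of the design can then act as a lock. While its residual lies where $L''$ is large, it obstructs every ridge function that would move it. While its residual lies where $L''$ is small, it offers almost no resistance. We make the algorithm open and close such locks itself. Its own steps then rearrange the residual indefinitely while barely reducing the risk.

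### 2.2. A Penalized Step

Kong and Xia (2012) stabilize their iteration with a quadratic penalty on the direction. A quadratic penalty on the whole step repairs (2). Write $\mathcal R(f)=\mathrm E\rho_\tau\{Y-f(X)\}$ and fix $\Lambda>0$. Take for $u_k$ any square integrable ridge function attaining at least half the supremum of

$$\mathcal R(f_{k-1})-\mathcal R(f_{k-1}+u)-\Lambda\,\mathrm Eu^2(X).\tag{3}$$

## 3. ASYMPTOTIC PROPERTIES OF THE ITERATES

The negative results hold under either of the first two conditions. The third is used only for the penalized algorithm.

**Condition 1.** The loss is $\rho_\tau$ with $0<\tau<1$. The error is independent of $X$, has $\tau$th quantile 0, and has a continuous, strictly positive density.

**Condition 1′.** The loss is $|t|^p$ with $1<p<\infty$, $p\ne2$, and $\varepsilon=0$.

**Condition 2.** $\mathrm E|Y|<\infty$, and the conditional density of $Y$ given $X$ is bounded by a constant $\bar f$.

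Under Condition 1, $\psi(t)=2\{\tau-\Pr(\varepsilon\le-t)\}$ is bounded, and $L''$ is continuous and positive.

We first build the counterexample with discrete labels in place of projections. Call a finite measure $\nu$ on $R$ *balanced* if $\int\psi\,d\nu=0$, and define

$$\Gamma(\nu)=\sup_t\int\{L(y)-L(y+t)\}\,\nu(dy).$$

For a residual $r_k$ and a label $A_l$, let $G(l,k)=\mathrm E\,\Gamma\{\mathrm{law}(r_k\mid A_l)\}$. This is the largest risk reduction obtainable by adding a function of $A_l$ to $r_k$.

**LEMMA 3.1** (A self-sustaining greedy sequence). *Assume Condition 1 or 1′. Let $b_-\le-2$ and $b_+\ge2$ be integers, let $\lambda$ be the balanced probability on $\{b_-,b_+\}$, and let $0<\eta<1/2$. There are random labels $A_k$, $k\ge-1$, in a fixed finite alphabet, and functions $d_k$, such that $r_k=\sum_{l\le k}d_l(A_l)$, $k\ge0$, has the following properties.*

(i) *For $k\ge1$, $|d_k|\le b_+-b_-$ and $d_k(0)=0$. A symbol $*$ has positive probability, $d_k(*)=1$, and $r_k=0$ on $\{A_k=*\}$. Almost surely, $d_k(A_k)\neq0$ infinitely often.*

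(ii) *$\mathrm E\{\psi(r_k)\mid A_k\}=0$ for $k\ge1$, and $|\psi(r_k)|$ is uniformly bounded.*

(iii) *There is $c_0>0$ such that $G(k,k-1)>0$ and $G(l,k-1)\le(1-c_0)G(k,k-1)$ for all $k\ge1$ and $l\ne k$.*

(iv) *There are integers $n(k)\uparrow\infty$, with $n(0)=-2$, such that $r_k$ is independent of $(A_i)_{i\le n(k)}$, both unconditionally and given any single $A_l$.*

(v) *$\Pr(r_k\in\{b_-,b_+\})\ge1-\eta$ for all $k$, and $\mathrm Er_k\to\kappa$ with $|\kappa|\ge\frac12|\int y\,d\lambda|$. The $r_k$ are bounded in $L_2$, and uniformly bounded under Condition 1′.*

The main result realizes these labels as projections of a single random point in the plane.

**THEOREM 3.1** (Failure of convergence). *Assume Condition 1 or 1′, and let $K>0$ and $0<\eta<1$. There are infinitely differentiable periodic functions $g_1,g_2$ and a nonatomic law $P$ on $R^2$, without a Lebesgue density, such that in model (1) with $X\sim P$:*

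(a) *every step (2) has a solution, unique up to $P$-null sets;*

(b) *$P\{|f_k(X)-Q(X)|>K\}>1-\eta$ for every $k$;*

(c) *$f_k$ converges weakly in $L_2(P)$, and in $L_p(P)$ under Condition 1′, to $Q-\kappa1_S$, where $|\kappa|>K$ and $P(S)>1-\eta$.*

The theorem extends to every $d\ge2$ by appending independent coordinates. Given those coordinates, a ridge function on $R^d$ is a ridge function of the first two.

**Remark** (The X-greedy algorithm). Under Condition 1′, (2) is the X-greedy algorithm for the normalized ridge functions. These span a dense subspace of $L_p(P)$, which is isometric to $L_p[0,1]$. For every $1<p<\infty$, $p\neq2$, that algorithm can therefore fail to approach its target even weakly, although the target is a combination of two dictionary elements.

**THEOREM 3.2** (Smooth designs). *In the setting of Theorem 3.1, keep $Q$ and the error law, and fix an integer $n$. For all sufficiently small $t>0$, under the design $P*N(0,t^2I_2)$ the steps (2) have solutions, and every run satisfies $\Pr\{|f_k(X)-Q(X)|>K\}>1-\eta$ for all $k\le n$.*

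These designs have positive densities with bounded derivatives of all orders. So even for one fixed smooth additive $Q$, no convergence rate holds uniformly over smooth designs. We do not settle whether the failure can last forever under a design with a density.

**THEOREM 3.3** (Convergence with a penalty). *Under Condition 2, for any dimension and any design, the steps (3) give $\mathcal R(f_k)\to\mathcal R(Q)$. If $Q$ is a finite sum of ridge functions whose $L_2$ norms add up to at most $B_0$, then*

$$\mathcal R(f_k)-\mathcal R(Q)\le Ck^{-c/(2+c)},\qquad c=\{\Lambda/(2\bar f+2\Lambda)\}^{1/2},$$

*where $C$ depends only on $B_0$, $\bar f$, and $\Lambda$.*

This last theorem adapts the argument of DeVore and Temlyakov (1996), and is included for contrast.

## APPENDIX: Proofs of Results

Write $D(y,z)=L(y)-L(z)-\psi(z)(y-z)$, which is positive for $y\ne z$.

### Proof of Lemma 3.1

We call sample points *particles*, probabilities *masses*, and $r_k$ the *position* at time $k$. The *imbalance* of $\nu$ is $|\int\psi\,d\nu|$. Constants may depend on $L$, $b_\pm$, and $\eta$, but not on the stage $j$ or on the first stage $J$, which is taken large. Notation introduced in this proof is local to it.

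**Step 1: Properties of the loss.** Under Condition 1, put $s=2$ and $\gamma=1$. Under Condition 1′, put $s=\min(p,2)$ and $\gamma=\min(|p-2|,s-1)$. Then $\psi$ is strictly increasing, Hölder of order $s-1$ on bounded sets, and Lipschitz on compact sets avoiding 0.

The functional $\Gamma$ is positively homogeneous and subadditive, and it vanishes on balanced measures. We also have $\sum_{z\in\{b_-,0,b_+\}}D(z+t,z)\ge c\min(|t|^s,|t|)$. Hence, if $\nu$ gives mass at least $x$ to each of $b_-,0,b_+$ and has imbalance at most $y\le cx$, then

$$\Gamma(\nu)\le\sup_t\{y|t|-cx\min(|t|^s,|t|)\}\le Cy(y/x)^{1/(s-1)}.\tag{A.1}$$

For each integer $m\ge2$ and $w=1/m$, there is a balanced probability $\mathcal O$ on $w\mathbb Z\cap[-m,m]$ with

$$\int\{\psi(y+w)-\psi(y)\}\,\mathcal O(dy)\le Cw^{s-1+\gamma}.\tag{A.2}$$

For $p>2$ take the point mass at 0, and for $p<2$ take the uniform law on $\pm1$. Under Condition 1, $\psi$ has total increase 2. Each of $[-m,-1]$ and $[1,m]$ therefore contains a grid cell on which $\psi$ increases by at most $4w^2$. Take the balanced law on the left endpoints of these two cells.

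**Step 2: Stages.** Put $q=\lceil8/\gamma\rceil$. Stage $j\ge J$ consists of $T=j^{3q}$ *phases* of $B=j^{7q}$ steps each. Time $k$ belongs to the stage and phase of step $k$. Let $m$ be the largest power of 2 not exceeding $j^q$, and put

$$w=\frac1m,\quad N=TB,\quad\delta=\frac{j^{-3}}N,\quad\mu=\frac{m^{s+\gamma/2}}N,\quad\alpha=\frac mT,\quad\sigma=\frac{m^{-\gamma/2}}N.$$

These parameters satisfy

$$\sigma=O(\delta/j),\quad\mu\alpha\le\frac mN,\quad\frac{\mu m^3}B+\mu^2+\frac\alpha N=O(\sigma),\quad m^2T\mu=O(j^{-3}).\tag{A.3}$$

Positions in stage $j$ will be $O(m)$ under Condition 1 and $O(1)$ under Condition 1′. Thus $\psi(r_k)$ is uniformly bounded. Moreover, changing a measure on such positions by $x$ in total variation changes $\Gamma$ by at most $Cmx$.

Each step has nine labels:

- the *rest* label 0, which does not move;
- two *work* labels, which move by $\pm w$;
- two *load* labels, which move by $\pm1$;
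- four *reset* labels, which move particles to 0 from $-1$, $1$, $b_-$, and $b_+$, respectively.

The reset from $-1$ is $*$.

Stage $j$ uses a fresh independent block $V_j$ of independent variables. It contains auxiliary uniform variables and the following three.

- A flag $F_j\sim\mathrm{Bernoulli}(j^{-2})$.
- A destination $\omega_{j+1}$ with law $\lambda_{j+1}$. This law draws from $\lambda$ with probability $e_{j+1}$ and otherwise gives 0.
- A departure phase $W_j\in[T/4,T/2]$, whose probabilities satisfy $\pi_i\le C/T$ and $|\pi_{i+1}-\pi_i|\le C/T^2$ for all integers $i$. A triangular law will do.

The block $V_{J-1}$ consists of $F_{J-1}=0$ and the initial position $\omega_J$, with $e_J=1-\eta/2$.

Let $S_j=\{F_j=1,F_{j-1}=0\}$, which is disjoint from $S_{j\pm1}$. Let $\xi_j$ be the position at the start of stage $j$, after the resets left pending by the clock described below. The construction maintains

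$$\xi_j\in w\mathbb Z\cap[b_--1,b_++1],\qquad\xi_j=\omega_j\text{ off }S_{j-1},\qquad\mathrm E\psi(\xi_j)=O(\delta).\tag{A.4}$$

Define $e_{j+1}$ by $\mathrm EL(\omega_{j+1})=\mathrm E\{L(\xi_j)\mid S_j^c\}$. Then $e_{j+1}-e_j=O(j^{-2})$, so $e_j$ converges and stays within $O(1/J)$ of $1-\eta/2$.

**Step 3: The moves in stage $j$.**

*Travellers.* These are the particles outside $S_j$. Fix an integer $y^+\ge b_++2$ with $L(y^+)\ge L(b_--3)$. Choose $y^-\in w\mathbb Z$ nearest to the negative solution of $L(y)=L(y^+)$.

A traveller moves by work steps from $\xi_j$ up to $y^+$, down to $y^-$, and up to $\omega_{j+1}$. Its positions $y_0,y_1,\ldots$ form a path of length $O(m)$. It makes its $t$th move in phase $W_j+t$, at a uniformly chosen step of that phase. Travellers therefore contribute mass $O(m/N)$ to each work label.

Let $x_t=\mathrm E\{\psi(y_t);\,S_j^c,\ \text{move }t\text{ is upward}\}$. Comparing Riemann sums with integrals gives

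$$w\sum_tx_t=\mathrm E\{L(y^+)-L(\xi_j)+L(\omega_{j+1})-L(y^-);\,S_j^c\}+O(w)=O(w).$$

After a step in phase $i$, the travellers that have just moved up thus have imbalance

$$B^{-1}\Big|\sum_t\pi_{i-t}x_t\Big|\le\frac CB\Big(\frac1T+\frac{m^2}{T^2}\Big)=O(1/N).$$

The same holds for downward moves.

Next let $x_t'=\mathrm E\{\psi(y_t)-\psi(y_{t-1});S_j^c\}$, with paths held constant after arrival. Then $\sum|x_t'|\le C$, and $\sum x'_t=O(\delta)$ by (A.4). In one step, the travellers change $\mathrm E\psi(r_k)$ by

$$B^{-1}\sum_t\pi_{i-t}x'_t=O\{(\delta+\alpha)/N\}=O(\sigma).$$

Independently of $\omega_j$, split $S_j$ into *locks* $2,\ldots,T-1$, a *battery*, and a *reserve*. Each lock has mass $\mu$. The battery and the reserve each have mass at least $j^{-2}/4$. These particles rest except as follows.

*Locks.* A particle of lock $i$ draws $Z\sim\mathcal O$ and a fair bit.

- In phase $i-1$ it walks to $Z$ or $Z+w$, according to its bit.
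- At every step of phase $i$ it switches between $Z$ and $Z+w$.
- In phase $i+1$ it walks back to $\omega_j$.

All these moves carry work labels. Each walk takes $O(m^2)$ consecutive steps and starts at an independent uniform step in the first half of its phase. At any step, walkers therefore have mass $O(\mu m^2/B)=O(\sigma/m)$.

Each work label in phase $i$ contains half of lock $i$. By (A.2), this half has imbalance $O(\mu w^{s-1+\gamma})=O(m\sigma)$ after the step. Switching leaves $\mathrm E\psi(r_k)$ unchanged.

*Clock.* Fix positive constants $a_1,\ldots,a_4$ with

$$a_1\psi(b_+-1)+a_2\psi(-1)=0,\qquad a_3\psi(b_-+1)+a_4\psi(1)=0,$$

$$a_1\{\psi(b_+)-\psi(b_+-1)\}=a_3\{\psi(b_-+1)-\psi(b_-)\}.$$

At each step, give the load label $-1$ to unused reserve particles of mass $a_1\delta$ at $b_+$ and $a_2\delta$ at 0. Give the load label $+1$ to unused reserve particles of mass $a_3\delta$ at $b_-$ and $a_4\delta$ at 0. Both labels are balanced after the step.

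The particles moved from 0 are *triggers*. They are reset at the next step, even if that step opens a new stage. The clock changes $\mathrm E\psi(r_k)$ only at the first step of a stage. The change is $O(\delta/j)$, except at the very first step, where it is $O(\delta)$.

*Battery.* So far, each work label has imbalance $O(m\sigma)$ after the step. Parametrize the battery particles starting at $b_+$ by a circle, and those starting at $b_-$ by another circle. Add to each work label the next arc of the appropriate circle. By continuity, the arc length can be chosen to balance the label exactly after the step.

While battery particles stay within 1 of their starting points, this uses mass $O(m\sigma)$ per step. Each battery particle is then used $O(1+j^2Nm\sigma)$ times in the stage, and moves at most $O(w+j^2m^{-\gamma/2})<1$ in total. The proviso therefore holds throughout.

Three consecutive phases use mass $O(Bm\sigma)=o(j^{-2})$, so no battery particle is used twice within them. Since $\psi$ is Lipschitz near $b_\pm$, the battery changes $\mathrm E\psi(r_k)$ by $O(\sigma)$ per step.

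*Corrections.* Finally, reset just enough unused reserve particles from $b_+$ or $b_-$ to make $\mathrm E\psi(r_k)=0$. By the preceding bounds, their mass is $O(\delta/j)$, or $O(\delta)$ at the very first step. The reserve suffices, because $N\delta=j^{-3}$.

This completes stage $j$ and establishes (A.4) for $j+1$. Discard the very first step, and call the position after it $r_0$.

**Step 4: Properties (i), (ii), (iv), and (v).** Property (i) holds because every particle is a traveller in infinitely many stages. The whole population and each moving label are balanced after every step. Hence so is the rest label, which proves (ii).

Positions and labels in stage $j$ are functions of $V_{j-2},V_{j-1},V_j$. For $k$ in stage $j$, let $n(k)$ be the last step of stage $j-5$, or $-2$ if that stage does not exist. If $l$ is in stage $j-2$ or later, then $(r_k,A_l)$ is independent of $(A_i)_{i\le n(k)}$. Otherwise, $r_k$ is independent of these labels and $A_l$ jointly. This proves (iv).

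At any time, outside an event of probability $O(\alpha)$, the value of $W_j$ alone shows that a traveller is still at $\xi_j$ or already at $\omega_{j+1}$. The law of $r_k$ is thus within $O(j^{-2})$ of $\lambda_j$ in total variation. Only locks leave a fixed bounded interval, and $m^2T\mu\to0$. This proves (v).

**Step 5: Particles of $S_j$ at other times.** Call a probability *neutral* if it gives mass at least $c$ to each of $b_-,0,b_+$ and has imbalance $O(\alpha)$. By (A.1), a neutral law has $\Gamma=O(\alpha)$.

Let $E\subset S_j$ be determined by $F_{j-1},\omega_j,V_j$. We claim the following about the law of $r_k$ given $E$.

- In stage $j-1$, it is a mixture of $\mathrm{law}(\omega_j\mid E)$, a neutral law, and a part of mass $O(\alpha)$ on a fixed bounded interval.
- In stage $j+1$, the same holds with $\mathrm{law}(\xi_{j+1}\mid E)$ in place of $\mathrm{law}(\omega_j\mid E)$.
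- In more distant stages, it is neutral.

The first two claims hold because $E$ consists of travellers in stages $j\pm1$, and because $\xi_{j-1},W_{j-1},W_{j+1},\omega_{j+2}$ are independent of $(F_{j-1},\omega_j,V_j)$. The third follows from independence, except in stage $j+2$.

In that stage, the particles with $F_{j+1}=1$ are travellers. By (A.4), $\mathrm E\{\psi(r_k);F_{j+1}=1\}=O(\alpha)$, and total balance gives the same bound on $\{F_{j+1}=0\}$. On $\{F_{j+1}=0\}$, the position depends only on $V_{j+1},V_{j+2}$, so conditioning on $E$ changes nothing. On $E\cap\{F_{j+1}=1\}$, the particles travel from $\omega_{j+2}$ to $\omega_{j+3}$, both independent of $E$. The claim follows.

**Step 6: Property (iii).** Let step $l$ lie in phase $i$ of stage $j$. If time $k$ is three or more stages away, then $G(l,k)=0$ by independence. Otherwise, the two stages have comparable parameters, and their values of $\delta$ have ratio $1+O(1/j)$. The quantity $G(l,k)$ is a sum of nine terms, each equal to $\Gamma$ of the law of $r_k$ restricted to one label.

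*Rest.* The complement of this label has mass $O(\mu)$. By (A.1), the term is $O(\mu^2)=O(\sigma)$.

*Work, with $i=1$ or $T$.* The label contains only walkers and the battery particles balancing them. Its mass is $O(\sigma/m)$, so the term is $O(\sigma)$.

*Work, with $1<i<T$ and $k$ outside phases $i-1,i,i+1$ of stage $j$.* The label contains half of lock $i$, whose law is neutral by Step 5 or equals $\lambda_j$. The remainder has mass $O(m/N)$. The total imbalance is $O(m/N)$ by (A.3), so (A.1) bounds the term by

$$C\frac mN\Big(\frac m{N\mu}\Big)^{1/(s-1)}=\frac CN\,m^{-\gamma/(2s-2)}=O(\sigma).\tag{A.5}$$

*Work, with $1<i<T$ and $k$ in those three phases.* Replace the positions of walkers from other locks by their positions at time $l$. Up to mass $O(\sigma/m)$, the half of lock $i$ is a mixture of two states: closed, with law $\lambda_j$, and open, at $Z$ or $Z+w$. These approximations change $\Gamma$ by $O(\sigma)$. By convexity of $\Gamma$, it suffices to treat the two pure states.

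The closed state is covered by (A.5). In the open state, let $y$ denote the position. We have $L(y+t)\ge L(r_l)+\psi(r_l)(y+t-r_l)$, and the label is balanced at time $l$. So the term is at most the integral of $D(y,r_l)$ over the label. Travellers and battery particles have $|y-r_l|\le3w$, and lock particles have $y,r_l\in\{Z,Z+w\}$. By (A.2), the integral is at most

$$C(m/N)w^s+C\mu w^{s+\gamma}=O(\sigma).$$

*Corrections.* By Step 5, their terms are at most a constant times their mass, hence $O(\delta/j)$.

*Loads.* Within stage $j$ and before step $l$, the two terms add up to $G_0\delta$ for a constant $G_0$. At time $l$ they vanish. Afterward the triggers are back at 0, and the other particles are at $b_+-1$ and $b_-+1$.

In this last configuration the sum is at most $G_0\delta$. Indeed, for the first label the optimal shift $t$ is negative, and $L(y)-L(y+t)$ then increases in $y$. The second label is symmetric. By Step 5, the sum is at most $\{G_0+O(\alpha)\}\delta$ at all times.

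*Trigger resets.* At time $k=l-1$, the two terms add up to $\{G_1+O(1/j)\}\delta$, where $G_1=a_2L(-1)+a_4L(1)>0$. At all other times of their own stage, the triggers are at 0. Outside that stage, Step 5 bounds their terms by $O(\alpha\delta)$.

Collecting the bounds,

$$G(k+1,k)\ge\{G_0+G_1-O(1/j)\}\delta,\qquad G(l,k)\le\{G_0+O(1/j)\}\delta\quad(l\ne k+1).$$

For large $J$, this proves (iii) for $l\ge1$.

**Step 7: The two initial labels.** Let $w$ be the grid size of stage $J$. Take $A_{-1}$ uniform on $\{w,2w,\ldots,Hw\}$ and independent of everything else, and put $A_0=r_0-A_{-1}$. Let $d_{-1}$ and $d_0$ be the identity. Counting both labels in stage $J$ preserves (iv).

We have $G(-1,k)=0$ for all $k$, and $G(0,k)=0$ from stage $J+3$ on. For a set of values of $A_0$ having probability $1-O(1/H)$, conditioning on $A_0$ does not change the law of the process $(r_k)$. The finitely many remaining values $G(0,k)$ therefore tend to 0 as $H\to\infty$. A large $H$ completes the proof. ■

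### Proof of Theorem 3.1

Choose $b_\pm$ with $|b_\pm|>K$ and $|\int y\,d\lambda|>2K$. Under Condition 1, fix $b_-$ and take $b_+$ large. Under Condition 1′, take $b_+=-2b_-$ large. Apply Lemma 3.1 with $\eta/2$.

Enlarge the alphabet by the finitely many new symbols used in Steps 2 and 3. Put $M_k=2^k(1+\sum_{l\le k}\max|d_l|)$.

We use tolerances $h_0>h_1>\cdots>0$. Each $h_k$ must meet finitely many smallness requirements below, and these involve only the process of Lemma 3.1 and the earlier tolerances. The tolerances can therefore be fixed now.

Write $\Pi_\theta\nu$ for the image of $\nu$ under $x\mapsto\theta^\top x$, and $\|\cdot\|$ for total variation.

**Step 1: Encoding labels as projections.** Identify $\theta$ with $-\theta$. Take disjoint open arcs $J_k$ of directions, centered at $\theta_k$, $k\ge-1$, where $\theta_{-1}$ and $\theta_0$ are the coordinate axes. Let $I_k=J_k$ for $k\ge0$, and let $I_{-1}$ contain all remaining directions.

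Choose a positive multiple $v_k$ of $\theta_k$ with $|v_k^\top\theta^\perp|\ge1$ for all $\theta\notin J_k$. Then $|nv_k+n'v_l|\ge1$ for $k\ne l$ and all integer pairs $(n,n')\ne0$.

For each $l$, take functions $\chi_{l,a}$ from Lemma 3.2(a) below. Choose them successively, so that the bounds in Lemma 3.2(b) are at most $\zeta_l$ whenever $\|F\|_\infty\le C_0$ and $H$ is a character $e^{i\xi^\top x}$ times a product of functions $\chi_{i,a_i}(v_i^\top x)$ with distinct $i<l$. Since $n(k)\to\infty$, we can choose the $\zeta_l$ so that $t_n=\sum_{l>n}\zeta_l$ satisfies $t_{n(k)}\le h_k$ for all $k\ge0$. In particular, $t_{-2}\le h_0$.

For a label sequence $\mathbf a$ and a finite index set $I$, let $\nu^I_{\mathbf a}$ have density $\prod_{l\in I}\chi_{l,a_l}(v_l^\top x)$ with respect to $N(0,I_2)$. Add the factors in increasing order and apply Lemma 3.2(b). This shows that each $\nu^I_{\mathbf a}$ has mass within $h_0$ of 1, and that the Fourier transforms of $\nu_{\mathbf a}^{\{l\le n\}}$ converge uniformly, with error at most $t_n$.

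These measures therefore have a weak limit $\nu_{\mathbf a}$, which depends continuously on $\mathbf a$. On its support, $v_l^\top x\in\operatorname{supp}\chi_{l,a_l}$ for every $l$.

The same telescoping gives two estimates. Let $\nu_{\mathbf a}^{n,k}$ use the index set $\{l\le n\}\cup\{k\}$. For $\theta\in I_k$, $\xi\in R^2$, and smooth $2\pi$-periodic $F$,

$$\big\|\Pi_\theta\{F(v_k^\top x)e^{i\xi^\top x}(\nu_{\mathbf a}-\nu^{n,k}_{\mathbf a})\}\big\|\le t_n\|F\|_\infty.\tag{A.6}$$

Also, $\Pi_{\theta_k}\nu_{\mathbf a}$ has density $\chi_{k,a_k}(|v_k|z)\,p_{k,\mathbf a}(z)$ with respect to $N(0,1)$, where

$$\sup_z|p_{k,\mathbf a}(z)-p^n_{k,\mathbf a}(z)|\le t_n.\tag{A.7}$$

Here $p^n_{k,\mathbf a}$ is the Gaussian conditional expectation of $\prod_{l\le n,\,l\ne k}\chi_{l,a_l}(v_l^\top x)$ given $\theta_k^\top x=z$, and $p^{-2}_{k,\mathbf a}=1$.

Define $U_l(x)=d_l(a)$ when $v_l^\top x\in\operatorname{supp}\chi_{l,a}$. For $l=-1,0$, extend $U_l$ to a smooth periodic function of the corresponding coordinate, with the same supremum norm. For $l\ge1$, set $U_l=0$ off these supports. We also set $U_l=0$ when $\theta_l^\top x$ lies in a Lebesgue-null set $\mathcal N_l$, chosen in Step 3. This set has measure zero under every $\Pi_{\theta_l}\nu_{\mathbf a}$.

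Put

$$R_k=\sum_{l\le k}U_l,\qquad Q=R_0,\qquad P_0=\mathrm E\nu_{\mathbf A}.$$

Then $Q$ has the form (1), and $R_k=r_k$ holds $\nu_{\mathbf A}$-almost everywhere. We now add two small measures to $P_0$, so that $-U_k$ becomes the exact greedy step.

**Step 2: Making the link exact.** Let $y_0=b_+-b_-+1$. For each $k\ge1$, each original label $a$, and each sign, form a sequence $\mathbf c=\mathbf c(k,a,\pm)$ as follows.

- At indices $-1$ and 0, use new symbols with displacements $\pm y_0$ and 0.
- At index $k$, use $a$.
- At index $k+1$, use a new symbol $(a,\pm)$ with displacement $\mp y_0-d_k(a)$.
- Elsewhere, use 0.

Under $\nu_{\mathbf c}$, the residual is $\pm y_0$ before time $k$, is $\pm y_0+d_k(a)$ at time $k$, and is 0 afterward. Set

$$P_1=\sum_{k,a,\pm}c_{k,a,\pm}(\theta_k^\top x)\,\nu_{\mathbf c(k,a,\pm)},$$

with bounded functions $c_{k,a,\pm}\ge0$ to be determined. Write $c_k$ for their collection at index $k$.

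The density of $\Pi_{\theta_k}\{\psi(R_k)(P_0+P_1)\}$ with respect to $N(0,1)$ is

$$\sum_a\chi_{k,a}(|v_k|z)\Big[E_{k,a}(c)+\sum_\pm\psi\{\pm y_0+d_k(a)\}\,p_{k,\mathbf c(k,a,\pm)}\,c_{k,a,\pm}\Big],$$

where

$$E_{k,a}(c)=\mathrm E\{\psi(r_k)p_{k,\mathbf A};A_k=a\}+1_{\{a=0\}}\sum_{l>k}T_{kl}c_l.$$

The first term is $O(h_k)$ uniformly, by (ii), (iv), and (A.7). The linear map $T_{kl}$ gives the contribution of the components with index $l$. It satisfies $\|T_{kl}c_l\|_\infty\le C\|c_l\|_\infty$, because each such component is dominated by $\|c_l\|_\infty\nu_{\mathbf c}$.

Write $x^+$ and $x^-$ for positive and negative parts. The brackets vanish if

$$c_{k,a,\pm}=\frac{\{E_{k,a}(c)\}^\mp}{|\psi\{\pm y_0+d_k(a)\}|\,p_{k,\mathbf c(k,a,\pm)}}.$$

The denominators are uniformly bounded below. If $\sup_kh_{k+1}/h_k$ is small, the right side is a contraction in the norm $\sup_k\|c_k\|_\infty/h_k$. Its fixed point satisfies $\|c_k\|_\infty\le Ch_k$.

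Put $\varpi_k(\theta)=\|\Pi_\theta\{\psi(R_k)(P_0+P_1)\}\|$. Then

$$\varpi_k(\theta_k)=0,\qquad\varpi_k\le Ch_k\text{ on }I_k,\qquad\varpi_k\text{ is continuous on }I_k.\tag{A.8}$$

The bound follows from (A.6), because $\mathrm E\{\psi(r_k)\nu_{\mathbf A}^{n(k),k}\}=0$ by (ii) and (iv).

For continuity, recall that the projections of an integrable function on $R^2$ depend continuously on $\theta$ in $L_1$. By (A.6), $\theta\mapsto\Pi_\theta(\phi\,\nu_{\mathbf a})$ is then continuous on $I_k$ for every trigonometric polynomial $\phi$. Approximation in $L_1(\nu_{\mathbf a})$ extends this to bounded Borel $\phi$, and dominated convergence extends it to mixtures.

**Step 3: Making the direction exact.** Fix $k\ge1$. Let $\mathbf b$ have symbols with displacement 0 at indices $-1$ and 0, the symbol $*$ at index $k$, and 0 elsewhere. For each small angle $\alpha>0$, we construct a measure $\beta_{k,\alpha}$ on the support of $\nu_{\mathbf b}$. Its $\theta_k$-projection will be carried by a Lebesgue-null set, and

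$$\|\Pi_\theta(\beta_{k,\alpha}-\nu_{\mathbf b})\|\le1/10\quad\text{for }\theta\in I_k\text{ with }\angle(\theta,\theta_k)\ge\alpha.\tag{A.9}$$

Let $\phi\ge0$ be smooth and $2\pi$-periodic, with mean 1 and support in half of each period. Multiply $\nu_{\mathbf b}$ successively by $\phi(N_iv_k^\top x)$, with integers $N_i\uparrow\infty$.

For large $N_i$, the $i$th factor changes the projections in (A.9) by at most $2^{-i}/10$. To see this, use (A.6) to replace $\nu_{\mathbf b}$ by a finite product, with an error that is small uniformly in $N_i$. Write this product, times the earlier factors, as an absolutely convergent series $\sum H_\xi e^{i\xi^\top x}$. By (A.12) below, the remaining change is at most

$$\sum_\xi\sum_{n\ne0}|H_\xi|\,|\hat\phi(n)|\exp\big[-\{(\xi+nN_iv_k)^\top\theta^\perp\}^2/2\big].$$

This tends to 0 uniformly over the directions in question.

The products are tight, because their projections converge in two directions. Let $\beta_{k,\alpha}$ be a weak limit point. It satisfies (A.9), and the projections appearing there are absolutely continuous.

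Its $\theta_k$-projection is carried by the closed set $\bigcap_i\{z:N_i|v_k|z\in\operatorname{supp}\phi\}$. By the Riemann–Lebesgue lemma, any bounded part of this set has Lebesgue measure at most half of its own measure. The set is therefore null.

By (A.8), choose small angles $\alpha_{k,i}\downarrow0$, $i\ge1$, such that $\varpi_k(\theta)\le2^{-i}h_k$ when $\angle(\theta,\theta_k)<\alpha_{k,i}$. Put

$$P_2=\sum_{k,i\ge1}2^{-i}h_k^{1/2}\beta_{k,\alpha_{k,i}},\qquad P=P_0+P_1+P_2.$$

Let $\mathcal N_k$ be the union of the corresponding null sets. Then every $U_l$ and every $R_l$ vanishes $P_2$-almost everywhere, so (A.8) also holds for $P$. Each component of $P$ has an absolutely continuous projection, so $P$ is nonatomic. We normalize $P$ at the end, which does not affect (2).

**Step 4: The greedy step.** Fix $k\ge1$. Write $\Phi(R)=\int L(R)\,dP$ and $\mathcal D(V)=\int D(R_{k-1}+V,R_k)\,dP$. We claim that every ridge function $V$ with $|V|\le M_k$ satisfies

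$$\Phi(R_{k-1}+V)-\Phi(R_k)\ge\tfrac12\min\{\mathcal D(V),\,c_0G(k,k-1)\}.\tag{A.10}$$

Since $\varpi_k(\theta_k)=0$, we have $\int U_k\psi(R_k)\,dP=0$. The left side of (A.10) therefore equals

$$\mathcal D(V)+\int V\psi(R_k)\,dP.\tag{A.11}$$

Let $\theta$ be the direction of $V$. There are three cases.

*Case $\theta=\theta_k$.* The integral in (A.11) is zero.

*Case $\theta\in I_k\setminus\{\theta_k\}$.* Let $i$ be the least index with $\angle(\theta,\theta_k)\ge\alpha_{k,i}$. The integral in (A.11) is at most $CM_k2^{-i}h_k$ in absolute value.

Let $P_*=\mathrm E(\nu_{\mathbf A}\mid A_k=*)$. By (A.6) with $n=-2$, we have $\|\Pi_\theta(P_*-\nu_{\mathbf b})\|\le2h_0$. By (A.9), the projections of $P_*$ and $\beta_{k,\alpha_{k,i}}$ then have a common part of mass at least $1/2$.

The integrand of $\mathcal D$ is $L(V-1)$ under the first measure and $L(V)$ under the second. Moreover, $\inf_y\{L(y-1)+L(y)\}>0$. If $h_k^{1/2}\le\Pr(A_k=*)$, it follows that $\mathcal D(V)\ge c\,2^{-i}h_k^{1/2}$. For small $h_k$, (A.11) is thus at least $\mathcal D(V)/2$, whatever $i$ is.

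*Case $\theta\in I_l$, $l\ne k$.* We bound the risk reduction achieved by $V$. Its part from $P_2$ is nonpositive, and its part from $P_1$ is at most $\int L(R_{k-1})\,dP_1\le Ch_{k-1}$.

For $P_0$, use (A.6) to replace $\nu_{\mathbf A}$ by $\nu_{\mathbf A}^{n(k-1),l}$. This costs at most $C_kh_{k-1}$, where $C_k$ depends only on $M_k$ and $L$. The new density depends on the labels only through $A_l$ and $(A_i)_{i\le n(k-1)}$. For each $x$, property (iv) gives

$$\mathrm E\big[L(r_{k-1})-L\{r_{k-1}+V(x)\}\mid A_l,(A_i)_{i\le n(k-1)}\big]\le\Gamma\{\mathrm{law}(r_{k-1}\mid A_l)\}.$$

Integrating, the total reduction is at most $(1+h_0)G(l,k-1)+(C+C_k)h_{k-1}$. On the other hand, by (A.11) and (ii), $U_k$ achieves the reduction

$$\mathcal D(0)\ge(1-h_0)\,\mathrm ED(r_{k-1},r_k)=(1-h_0)G(k,k-1).$$

For small $h_0$ and $h_{k-1}$, property (iii) now gives (A.10).

Finally, truncating any $V$ at $\pm M_k$ strictly lowers $L(R_{k-1}+V)$ wherever it changes $V$. Hence $U_k$ is the unique minimizer among all ridge functions. By induction, $Q-f_k=R_k$ for all $k$, which proves (a).

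**Step 5: The limit.** The mass of $P_1+P_2$ is $O(h_0^{1/2})$, and every $\nu_{\mathbf a}$ has mass within $h_0$ of 1. For small $h_0$, (b) therefore follows from (v).

Let $S=\{x:U_l(x)\ne0\text{ for infinitely many }l\}$. By (i), $P_0$ is carried by $S$. The measure $P_1+P_2$ is carried by $S^c$, and under it $R_k\to0$ boundedly.

The Fourier transform of $\nu_{\mathbf A}$ is within $h_k$ of a function of $(A_i)_{i\le n(k)}$. By (iv) and (v),

$$\int e^{i\xi^\top x}R_k\,dP_0\to\kappa\int e^{i\xi^\top x}\,dP_0\qquad\text{for every }\xi.$$

The $R_k$ are bounded in $L_2(P)$, and uniformly bounded under Condition 1′. Since trigonometric polynomials are dense, $R_k\to\kappa1_S$ weakly. This proves (c). ■

### Proof of Theorem 3.2

Suppose that the design has a density and the residual is bounded. Each direction then has an optimal link, bounded by the supremum of the residual. The optimal risk is continuous in the direction. For a simple residual this follows from the $L_1$-continuity of projections, and the general case follows by uniform approximation. So (2) has solutions, and the $k$th step is bounded by $2^{k-1}\sup|Q|\le M_k$.

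Let $X\sim P$ and $Z\sim N(0,I_2)$ be independent. Take any sequence $t\to0$ and any runs under the designs $X+tZ$, with residual functions $R^t_k$. We show by induction that $R_k^t(X+tZ)\to R_k(X)$ in probability. For $k=0$, this is the continuity of $Q$.

Assume the claim for $k-1$, and let $V^t=R^t_k-R^t_{k-1}$. Compare $V^t$ with continuous ridge functions, bounded by $M_k$, that approximate $U_k$ in $L_1(P)$. Optimality gives

$$\limsup_{t\to0}\mathrm EL\{R_{k-1}(X)+V^t(X+tZ)\}\le\mathrm EL\{R_k(X)\}.$$

For each value of $Z$, the map $x\mapsto V^t(x+tZ)$ is a ridge function, so (A.10) applies to it. Hence $\mathcal D\{V^t(\cdot+tZ)\}\to0$ in probability. Strict convexity and boundedness give $V^t(X+tZ)\to U_k(X)$ in probability, which completes the induction.

Both inequalities in Theorem 3.1(b) are strict. They therefore persist for all $k\le n$ and all small $t$. ■

### Proof of Theorem 3.3

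Let $\psi_k(x)=2[\Pr\{Y\le f_k(x)\mid X=x\}-\tau]$. Let $b_k$ be the supremum of $|\mathrm E\psi_ku|$ over ridge functions with $\|u\|_2=1$. Condition 2 gives

$$\mathcal R(f_k+u)\le\mathcal R(f_k)+\mathrm E\psi_ku+\bar f\|u\|_2^2.$$

With $A=8(\bar f+\Lambda)$, the rule (3) implies

$$\mathcal R(f_k)-\mathcal R(f_{k+1})\ge\Lambda\|u_{k+1}\|_2^2+b_k^2/A\ge c\,b_k\|u_{k+1}\|_2.$$

Let $g$ be a finite sum of ridge functions whose norms add up to at most $B_0>0$. Put $e_k=\mathcal R(f_k)-\mathcal R(g)$ and $B_k=B_0+\sum_{l\le k}\|u_l\|_2$. Convexity gives $e_k\le b_kB_k$. As long as $e_k>0$,

$$e_{k+1}\le e_k\{1-c(B_{k+1}-B_k)/B_k\},\qquad e_{k+1}\le e_k\{1-e_k/(AB_k^2)\}.$$

The first inequality shows that $e_kB_k^c$ is nonincreasing. The second gives $e_k/B_k^2\le A/k$. Since $e_0\le2B_0$,

$$e_k^{1+c/2}\le2B_0^{1+c}(A/k)^{c/2}.$$

Taking $g=Q$ gives the rate. In general, $\lim\mathcal R(f_k)\le\mathcal R(g)$ for every trigonometric polynomial $g$. These are dense in $L_1$, the function $Q$ is integrable, and $\mathcal R$ is Lipschitz in $L_1$. Hence $\mathcal R(f_k)\to\mathcal R(Q)$. ■

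**LEMMA 3.2.**

(a) *Let the alphabet have $C_0/2$ symbols, and let $\epsilon>0$. There are smooth $2\pi$-periodic functions $0\le\chi_a\le C_0$, one for each symbol, with disjoint supports, mean 1, and $|\hat\chi_a(n)|\le\epsilon$ for $n\ne0$.*

(b) *Let $\chi$ be one of these functions, let $Z\sim N(0,I_2)$, and suppose that $|v^\top\theta^\perp|\ge1$. For $H(x)=\sum H_\xi e^{i\xi^\top x}$ with $\|H\|_A=\sum|H_\xi|<\infty$,*

$$\big|\mathrm E[H(Z)\{\chi(v^\top Z)-1\}\mid\theta^\top Z]\big|\le C\epsilon\|H\|_A.$$

*If also $|nv+n'v'|\ge1$ for all integer pairs $(n,n')\ne0$, then every smooth $2\pi$-periodic $F$ satisfies*

$$\big\|\mathrm E[F(v'^\top Z)H(Z)\{\chi(v^\top Z)-1\}\mid\theta^\top Z]\big\|_2\le C\epsilon\|H\|_A\|F\|_\infty.$$

*The constant $C$ is absolute.*

**Proof.** (a) Split $[0,1)$ into equal intervals, one for each symbol. Let $E_a$ be the set of $t\in[0,2\pi)$ for which the fractional part of $Rt^2$ lies in interval $a$. For each integer $h\ne0$, van der Corput's second derivative test gives

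$$\Big|\int_0^{2\pi}e^{2\pi ihRt^2-int}\,dt\Big|\le CR^{-1/2},$$

uniformly in $n$. Sandwich the indicator of each interval between trigonometric polynomials with nearly equal means. It follows that all Fourier coefficients of $(C_0/2)1_{E_a}-1$ tend to 0 uniformly as $R\to\infty$.

Each $E_a$ is a finite union of intervals. Approximate its indicator from below in $L_1$ by a smooth function supported in its interior, and rescale to mean 1.

(b) It suffices to take $H=e^{i\xi^\top x}$. For $y\in R^2$, write $y_\perp=y^\top\theta^\perp$. Then

$$\mathrm E(e^{iy^\top Z}\mid\theta^\top Z=z)=e^{izy^\top\theta}e^{-y_\perp^2/2}.\tag{A.12}$$

Since $|v_\perp|\ge1$, we have $\sum_ne^{-(t+nv_\perp)^2/2}\le C$ for every $t$. This proves the first bound.

For the second, the frequencies are $y=\xi+nv+n'v'$ with $n\ne0$, and their coefficients are $c_y=\hat\chi(n)\hat F(n')$. Put $a_y=|c_y|e^{-y_\perp^2/4}$. By (A.12), the squared norm is at most

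$$\sum_{y,y'}|c_y||c_{y'}|\,e^{-(y_\perp^2+y_\perp'^2)/2}e^{-\{(y-y')^\top\theta\}^2/2}\le\sum_{y,y'}a_ya_{y'}e^{-|y-y'|^2/8}\le C\sum_ya_y^2,$$

where the last step uses that the frequencies are 1-separated. Summing first over $n$ gives

$$\sum_y a_y^2\le C\epsilon^2\sum_{n'}|\hat F(n')|^2\le C\epsilon^2\|F\|_\infty^2.\qquad■$$
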